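# Fixation by sampling noise alone in stochastic game learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution in finite populations can fixate by random drift even when its deterministic limit predicts coexistence. We show that batch learning can do the same. We consider logit learning without memory loss, at intensity of selection $\beta\le10^{-3}$, and construct a game with three players, five actions each, and payoff ties. From every fully mixed initial condition, deterministic learning converges to an equilibrium in which all players mix, while learning at any finite batch size converges almost surely to a pure profile. No two-player game has both properties, nor does any game whose pure equilibria are all strict. Coupling copies of the example gives, for each $m$, a fixed game which fixates almost surely but very slowly. At a sufficiently small fixed accuracy, its fixation time exceeds an $m$-fold exponential of the batch size with probability tending to one.

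## I. Introduction

Noise enters evolution and learning in different ways. In evolution it comes from births and deaths in a finite population, and without mutation it eventually removes all strategies but one. In learning it comes from the finite batch of $N$ observations on which players base each update [1]. In both cases the noiseless limit is closely related to the replicator equations [2].

Realpe-Gomez, Szczesny, Dall'Asta and Galla [3] asked whether this analogy extends to fixation, that is, convergence to a pure profile. In the Hawk-Dove and best-shot games they saw noise break a symmetry, after which the deterministic flow completes the process. They concluded that, in games of the type they studied, learning appears to fixate only where its deterministic limit can. They found no example of fixation by drift alone. Their fixation and escape times range from logarithmic to exponential in $N$.

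To our knowledge, later work has not supplied such an example. Strict equilibria attract with or without noise [4, 5]. For $N=1$, d'Andrea, Gensbittel and Renault [6] restricted the possible limits and proved almost sure convergence in a class of coordination games, where the limits are again strict.

Two other results show that noise favours pure strategies. Bailey, Nagarajan and Piliouras [7] proved that in generic two-player zero-sum games, at small learning rates, players spend almost all their time near pure profiles. Cauvin, Legacci and Mertikopoulos [8] proved that under non-degenerate external noise each player repeatedly approaches a pure strategy, and that only pure equilibria can be limits. Neither result says that the process converges. Fixation by drift does occur in a birth-death reformulation of learning [9], but that process has absorbing states by construction.

In this paper we ask (i) whether sampling noise can force fixation when no deterministic trajectory fixates, (ii) how many players this takes, and (iii) how slow fixation can be. Sec. II defines the model. Sec. III shows that almost sure fixation of this kind, from all initial conditions, needs payoff ties and at least three players. Sec. IV gives a three-player example, and Sec. V uses it to bound fixation times from below. The main estimates are proved in the Appendix.

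## II. Deterministic and stochastic learning

### A. General definitions

Time $t$ counts batches. Player $i$ holds a score $q_{i,s}(t)$ for each of finitely many actions $s$, and plays $s$ with probability
$$x_{i,s}=\frac{e^{\beta q_{i,s}}}{\sum_{s'}e^{\beta q_{i,s'}}}.$$
A batch consists of $N$ independent rounds. With $u_i$ the payoff function and $\mathbf s^{(k)}_{-i}$ the opponents' actions in round $k$, the update is
$$q_{i,s}(t+1)=q_{i,s}(t)+\frac1N\sum_{k=1}^N u_i\big(s,\mathbf s^{(k)}_{-i}\big).\tag{1}$$
Deterministic learning, written $N=\infty$, replaces the average by its expectation. This is the model of [3] without memory loss. Memory loss would keep the scores bounded and exclude convergence to a pure profile.

An *initial condition* is any choice of finite scores, or equivalently any fully mixed profile. Learning *fixates* if $\mathbf x(t)$ converges to a pure profile. As in [3], the fixation time $T_\vartheta$ at accuracy $\vartheta$ is the first time at which every player has an action of probability at least $1-\vartheta$.

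### B. Sums of random increments

We write $\Delta f=f(t+1)-f(t)$, and $\langle\cdot\rangle$ for expectation given the history before the current batch. The notation $f\lesssim g$ means $f\le Cg$ with $C$ independent of time, and $f\asymp g$ means that also $g\lesssim f$. Positive constants $C,\kappa$ may change from line to line.

A square-integrable martingale almost surely converges if its predictable quadratic variation stays bounded, and is of smaller order than that variation otherwise [10, §§12.13–12.14]. So if $\varphi_t$ is uniformly bounded, is determined by the end of batch $t$, and satisfies $\langle\varphi_t^2\rangle\lesssim b_t$, then almost surely
$$\sum_{u<t}\varphi_u=\sum_{u<t}\langle\varphi_u\rangle+O(1)+o\Big(\sum_{u<t}b_u\Big).\tag{2}$$
For $\varphi_t\ge0$ one may take $b_t=\langle\varphi_t\rangle$.

## III. Two-player games

We first identify where the conclusion of [3] does hold.

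**Proposition 1.** *Fix $\beta>0$ and a finite $N$. Suppose that either*

*(a) all pure Nash equilibria of the game are strict, or*

*(b) there are two players, and stochastic learning fixates almost surely from every initial condition.*

*Then any pure profile to which stochastic learning converges with positive probability is a strict equilibrium. Deterministic learning converges to it from all nearby initial conditions.*

*Proof.* Call the limiting action of each player $0$, and measure payoffs relative to this action. On the event of convergence, Eq. (2) shows that the other actions have limiting frequency zero. The relative score of an action, divided by $t$, therefore tends to its payoff against the limiting profile.

These payoffs must be non-positive, so the profile is an equilibrium. Near a strict equilibrium, deterministic learning reduces each ratio $x_{i,s}/x_{i,0}$, $s\ne0$, geometrically. This standard argument settles (a), and it remains to prove strictness in (b).

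Let $I_i$ be the set of actions $s\ne0$ of player $i$ with relative payoff zero against $0$. Suppose, say, that $I_1\ne\emptyset$. Along a converging realisation, actions outside $\{0\}\cup I_i$ have exponentially small probabilities and are played finitely often. The relative scores of the actions in $I_2$ tend to $-\infty$. Hence there are numbers $k_s>0$ such that
$$\sum_{s\in I_1}u_2(s',s)\,k_s<0\qquad\text{for all }s'\in I_2.$$
Indeed, take $k_s$ to be one plus the number of plays of $s$ up to a sufficiently late time.

Let $x^*$ be the mixed strategy with weight $1$ on action $0$ and weights $\eta k_s$ on $I_1$. For small $\eta>0$, action $0$ is player 2's unique best reply to $x^*$. Choose an initial condition in which player 1 has these weights on $\{0\}\cup I_1$.

Consider an auxiliary process in which player 1 always samples from $x^*$, player 2 always plays $0$, and the scores follow Eq. (1). Player 1's weights on $\{0\}\cup I_1$ stay constant. Her remaining weights decay exponentially relative to action $0$, and by the law of large numbers so do those of player 2.

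The true process can be coupled to agree with the auxiliary one until one of these decaying actions is drawn. Given the auxiliary process, the probability that this never happens is a product of positive factors whose distances from $1$ are summable. So with positive probability player 1 does not fixate, contrary to (b). ∎

## IV. A three-player game with cyclic interaction

### A. Definition of the game

The game $\Gamma$ has three players, labelled modulo 3, with actions $0,a,b,c,d$. All players have the same payoff function,
$$u(s_i;s_{i-1},s_{i+1})=L_{s_i,s_{i-1}}+R_{s_i,s_{i+1}}.$$
With rows $a,b,c,d$ and columns $a,b,c$, the matrices are
$$L=\begin{pmatrix}4&4&-2\\8&8&-30\\-9&-9&0\\0&-1&0\end{pmatrix},\qquad R=\begin{pmatrix}-12&-12&8\\-24&-24&-296\\1&1&-\tfrac12\\0&0&0\end{pmatrix}.\tag{3}$$
All entries in row $0$, and in columns $0$ and $d$, vanish.

### B. Fixation in stochastic learning

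**Theorem 2.** *Consider $\Gamma$ with $0<\beta\le10^{-3}$ and any initial condition.*

*(a) Deterministic learning converges to a Nash equilibrium in which every player uses both $0$ and $d$ with positive probability.*

*(b) For every finite $N$, stochastic learning converges almost surely to the pure profile $(0,0,0)$.*

To describe the dynamics, let $w_{i,s}=x_{i,s}/x_{i,0}$. Let $n_i(t)$ be $\beta/N$ times the number of rounds before batch $t$ in which player $i$ played $a$ or $b$. Define $\mu_i$ in the same way for plays of $c$, and $\sigma_i$ for plays of $b$. For $N=\infty$ these are $\beta$ times the corresponding sums of probabilities. Put
$$\mu=\mu_1+\mu_2+\mu_3,\qquad r_i=\tfrac12\mu_i+6\mu_{i-1}.$$
Up to constant factors fixed by the initial condition, Eq. (3) gives
$$\begin{aligned}w_{i,a}&\propto e^{4n_{i-1}-12n_{i+1}-2\mu_{i-1}+8\mu_{i+1}},& w_{i,b}&\propto w_{i,a}^2\,e^{-52r_{i-1}},\\ w_{i,c}&\propto w_{i+1,a}^{3/4}\,w_{i-1,a}^{1/4}\,e^{-r_i},& w_{i,d}&\propto e^{-\sigma_{i-1}}.\end{aligned}\tag{4}$$

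Informally, the mechanism is as follows. The role of most frequent user of $a$ is handed around the ring ever more slowly, as in a May–Leonard cycle [11]. At each handover the frequency of $a$ falls by a factor of about three, and the spread of its three scores roughly triples. Without noise, the product of frequency and spread grows at most polynomially in the number of handovers. With noise it grows exponentially.

Action $b$ measures this product, and action $c$ damps the measurement by a power of the number of handovers. The total use of $b$ is therefore finite without noise and infinite with it. This decides whether the weakly dominated action $d$ dies out.

Two ingredients are familiar. Weakly dominated actions can survive when the actions that punish them vanish [12]. The increase of a convex conserved quantity under noise is the basis of [7]. Here the relevant function is only approximately conserved and approximately convex, and the errors must be controlled over infinite time.

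### C. Thinned learning

Sec. V needs a slightly more general process. In *thinned* learning only a prescribed set of $Nh_t$ rounds of batch $t$ is counted, where $0\le h_t\le1$. The other rounds contribute nothing to the scores or to $n_i,\mu_i,\sigma_i$. For $N=\infty$ all increments are multiplied by $h_t$. Eq. (4) is unchanged.

**Proposition 3.** *Consider thinned learning in $\Gamma$, with $0<\beta\le10^{-3}$ and any initial condition.*

*(a) $V=-\sum_i\ln x_{i,0}$ is a supermartingale.*

*(b) For $N=\infty$ there is $\vartheta_0>0$, independent of $(h_t)$, such that $x_{i,0},x_{i,d}\ge\vartheta_0$ at all times. If $h_t\equiv1$, then $\mathbf x(t)$ converges to a profile supported on $\{0,d\}$.*

*(c) For finite $N$ and $\sum_th_t=\infty$, almost surely $x_{i,0}\to1$ for all $i$, and $\mu\to\infty$.*

The proof is in the Appendix. Theorem 2 is the case $h_t\equiv1$. Its deterministic limit is an equilibrium because all payoffs against $0$ and $d$ vanish. Taking $h_t\equiv h\to0$ shows that the lower bound in (b) also holds for the continuous-time replicator equations.

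## V. Fixation times in network games

### A. Definition of the game

The game $\Gamma_m$ consists of $m+3$ copies of $\Gamma$, which we call layers. Every round counts for layer 1. A round counts for layer $k+1$ if it counts for layer $k$ and some player of layer $k$ plays $c$. Players receive the payoffs of $\Gamma$ in rounds that count for their layer, and zero otherwise. This game is not symmetric, and it does not depend on $N$.

### B. Large-$N$ behaviour

Write $\exp_0(N)=N$ and $\exp_{m+1}(N)=e^{\exp_m(N)}$.

**Theorem 4.** *Fix $m\ge0$, $0<\beta\le10^{-3}$ and any initial condition. Stochastic learning in $\Gamma_m$ fixates almost surely for every finite $N$. There is $\vartheta>0$, depending on $\beta$ and the initial condition but not on $N$, such that*
$$\Pr\big[T_\vartheta>\exp_m(N)\big]\to1\qquad(N\to\infty).$$

*Proof.* No layer is affected by later ones. Conditional on the entire history of the earlier layers, layer $k$ therefore performs thinned learning. Let $\theta_k(t)=\sum_{u<t}h^{(k)}_u$ be its elapsed time. Then
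$$\theta_1=t,\qquad \frac{\mu^{(k)}}{3\beta}\le\theta_{k+1}\le\frac{\mu^{(k)}}{\beta}.$$
By Proposition 3(c) and induction, every $\theta_k$ diverges and every layer fixates.

Now fix $\eta\in(0,1)$. The constants below are non-random and independent of $N$. Stop a layer when $V$ first exceeds $V(0)/\eta$. By Proposition 3(a) and the maximal inequality, this has probability at most $\eta$.

Before stopping, Eq. (4) gives $x_{i,c}\le C_\eta e^{-\mu_i/2}$, and hence $\langle\Delta e^{\mu_i/2}\rangle\le C_\eta h_t$. Apply Markov's inequality to each of the three players. At any given time $t$, outside an event of probability $4\eta$,
$$\theta_{k+1}(t)\le C_\eta\ln\big(2+\theta_k(t)\big).$$
For $t=\lceil\exp_m(N)\rceil$ and large $N$, iteration gives
$$\theta:=\theta_{m+3}(t)\le C_\eta\ln\ln N$$
with probability at least $1-4(m+2)\eta$.

Condition on a history of the earlier layers for which this holds. Compare the last layer with deterministic learning under the same thinning and initial condition. The expected payoffs are Lipschitz functions of the scores, and the sampling errors form a martingale of mean square at most $C\theta/N$. By the inequalities of Doob and Gronwall, the largest difference in scores up to time $t$ has root mean square at most
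$$Ce^{C\theta}\sqrt{\theta/N}\to0.$$
By Proposition 3(b), with conditional probability tending to one the last layer has $x_{i,0},x_{i,d}>\vartheta_0/2$ up to time $t$. Take $\vartheta=\vartheta_0/2$ and let $\eta\to0$. ∎

## VI. Conclusions

For logit learning without memory loss we have obtained three results.

(i) Sampling noise alone can cause fixation. In $\Gamma$, with $\beta\le10^{-3}$, it does so almost surely at every finite batch size and from every fully mixed initial condition, although no such deterministic trajectory fixates.

(ii) An example of this strength needs at least three players and a non-strict pure equilibrium. The principle suggested in [3] thus holds for generic games, in the sense of Proposition 1, but cannot be extended to all games.

(iii) No tower of exponentials of fixed height bounds the dependence of fixation times on the batch size, even with constants depending on the game, the initial condition and the accuracy.

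We have not determined the order of the fixation time in $\Gamma$ itself. We also leave open whether a two-player game can fixate with merely positive probability when no deterministic trajectory does.

## Appendix: Proof of Proposition 3

For $N=\infty$, constants depend only on $\beta$ and the initial condition, and not on $(h_t)$. For finite $N$ they may also depend on $N$ and on the realisation, and statements hold almost surely.

### A. Decay of the actions $a,b,c$

Let $X_i=x_{i,a}+x_{i,b}+x_{i,c}$. Since $\Delta q_{i,0}=0$ and $\Delta q_{i,d}\le0$,
$$\Delta V=\sum_i\ln\sum_sx_{i,s}e^{\beta\Delta q_{i,s}}\le\sum_i\sum_{s\in\{a,b,c\}}x_{i,s}\big(e^{\beta U_{i,s}}-1\big).$$
Here $U_{i,s}\ge\Delta q_{i,s}$ is the increment obtained after raising all entries of $L$ and $R$ below $-10$ to $-10$. The modified matrices satisfy $R_{ss'}+L_{s's}\le-\frac12$ for all $s,s'\in\{a,b,c\}$.

Let $y_j\in[0,1]$ be the fraction of the batch consisting of counted rounds in which $j$ plays $a$, $b$ or $c$. Then $\langle y_j\rangle=hX_j$ and $U_{i,s}^2\le200(y_{i-1}+y_{i+1})$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we find
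$$\langle\Delta V\rangle\le h\Big(-\frac\beta2+400\beta^2\Big)\sum_iX_iX_{i+1}\le-\frac{\beta h}{10}\sum_iX_iX_{i+1}.$$
This proves part (a). It also shows that $V$ converges, that all weights $w_{i,s}$ are bounded, and that $\sum_th\sum_iX_iX_{i+1}\lesssim1$.

For finite $N$ we assume from now on that $\sum_th_t=\infty$, and delete the batches with $h_t=0$. Thus $h_t\ge1/N$. In all cases define
$$\varepsilon_i=\frac{w_{i,a}}{1+w_{i,d}},\qquad Q=\sum_i\varepsilon_i,\qquad p_i=\frac{\varepsilon_i}Q,\qquad\omega=\sum_ip_ip_{i+1}\le\frac13.$$
Eq. (4) gives $w_{i,b}\lesssim\varepsilon_i^2$ and $w_{i,c}\lesssim Q$. Consequently
$$x_{i,a}+x_{i,b}=\varepsilon_i\big(1+O(Q)\big),\qquad\langle\Delta n_i\rangle\asymp h\varepsilon_i,\qquad\sum_thQ^2\omega\lesssim1.\tag{A1}$$

We claim that $Q\to0$, both for finite $N$ and for $N=\infty$ with $h\equiv1$. Each $w_{i,d}$ is non-increasing, so $V-\sum_i\ln(1+w_{i,d})$ converges. This quantity is comparable to $Q$.

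If its limit were positive, Eq. (A1) would give $\omega\to0$. The $p_i$ change by bounded factors in one step, so $p_j\to1$ for one fixed $j$. Then $\varepsilon_j\gtrsim1$, while $\varepsilon_{j\pm1}$ and all $w_{i,c}$ tend to zero. By Eq. (2), $n_j$ grows linearly while $n_{j-1}$ and $\mu$ are $o(t)$. Eq. (4) now gives $w_{j+1,a}\to\infty$, a contradiction.

This proves the convergence statement in part (b). It remains to decide whether the $\sigma_i$ stay bounded.

### B. Counting handovers

Put $z_i=\ln\varepsilon_i$. Let $v_j$ be the vector with components $v_{j,j}=0$, $v_{j,j+1}=4$ and $v_{j,j-1}=-12$. Write $\partial_j$ for the derivative in $z$ along $v_j$. By Eq. (4),
$$\Delta z=\zeta+\xi,\qquad\zeta=\sum_j\Delta n_j\,v_j,\qquad\sum_{u<t}|\xi(u)|\le8\mu(t)+C.\tag{A2}$$
Here $|\cdot|$ is the maximum norm and $\xi_i=-2\Delta\mu_{i-1}+8\Delta\mu_{i+1}-\Delta\ln(1+w_{i,d})$.

We measure the spread of the scores by $D=-\sum_i\ln p_i>3$. Four elementary facts will be used repeatedly.

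- A bounded displacement of $z$ changes $Q$, $p_j$, $1-p_j$, $\omega$ and $D$ by bounded factors.
- $\sum_jp_j(1-p_j)=2\omega$.
- The largest $p_j$ satisfies $p_j\ge\frac13$ and $1-p_j\ge\omega$.
- $\partial_j\ln Q=4p_{j+1}-12p_{j-1}=O(1-p_j)$, and $\partial_j\ln p_i=v_{j,i}-\partial_j\ln Q$.

Define the following sums over the batches $u<t$:
$$\nu=\sum hQ,\qquad\tau=\sum hQ\,\omega^{1/4},\qquad\rho=\sum hQ\,\omega,\qquad\rho_i=\sum hQ\,p_{i-1}p_{i+1}.$$
They satisfy $\rho_i\le\rho\le\tau\le\nu$. The sum $\tau$ plays the role of the number of handovers.

**Lemma 5.** *For $N=\infty$, we have $e^{\mu_i/2}\lesssim1+\tau\lesssim e^{r_i}$ for each $i$. For finite $N$, we have $\tau\to\infty$, $\mu\to\infty$, $\mu=o(\tau)$, and $\rho\asymp\tau$ at large times.*

*Proof.* Eq. (4) gives
$$Q\,p_{i-1}p_{i+1}\,e^{-r_i}\lesssim x_{i,c}\lesssim Q\,\omega^{1/4}e^{-\mu_i/2}.\tag{A3}$$

The function $F=\sum_ip_i(p_{i+1}^{1/4}-p_{i-1}^{1/4})$ is bounded and has bounded gradient in $z$. Its terms with $i\ne j$ contribute $O(1-p_j)$ to $\partial_jF$, so
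$$\partial_jF=p_{j+1}^{1/4}+3p_{j-1}^{1/4}+O(1-p_j)\ge(1-p_j)^{1/4}-C(1-p_j).$$
Integrate along each displacement $\zeta$, sum over batches, and bound the effect of $\xi$ by Eq. (A2). This yields
$$\sum_{u<t}\sum_j\Delta n_j(1-p_j)^{1/4}\lesssim1+\mu+\sum_{u<t}\sum_j\Delta n_j(1-p_j).$$
By Eqs. (2) and (A1), it follows that
$$\tau\lesssim1+\mu+\rho.\tag{A4}$$

*Deterministic case.* Eq. (A3) gives $\Delta e^{\mu_i/2}\lesssim\Delta\tau$. This is the first claimed bound, and it implies $\mu\lesssim\ln(2+\tau)$.

Next, up to errors $O(p_1p_2)$, the values of $p_j\partial_j(p_1-p_2)$ for $j=1,2,3$ are
$$12p_1^2p_3,\qquad4p_2^2p_3,\qquad p_3^2(4p_1+12p_2).$$
Hence $p_j\partial_j(p_1-p_2)\ge4p_j^2(1-p_j)-Cp_1p_2$ for each $j$. Since $\sum_jp_j^2(1-p_j)\ge\omega/9$, the same summation as for $F$ gives $\rho\lesssim1+\mu+\rho_3$. By rotation this holds with any $\rho_i$ in place of $\rho_3$.

Combining this with Eq. (A4) and absorbing the logarithmic term $\mu$, we obtain $1+\tau\lesssim1+\rho_i$. Finally, Eq. (A3) gives $\Delta e^{r_i}\ge\frac12e^{r_i}\Delta\mu_i\gtrsim\Delta\rho_i$, which proves the second bound.

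*Finite $N$.* We have $|\Delta\ln Q|\lesssim\sum_j\Delta n_j(1-p_j)+|\xi|$. If $\tau$ were bounded, Eqs. (2) and (A1)–(A3) would make the right side summable. This contradicts $Q\to0$, so $\tau\to\infty$.

Each $\mu_i$ is either bounded or tends to infinity. In the second case Eq. (A3) gives $\langle\Delta\mu_i\rangle=o(\Delta\tau)$. Thus $\mu=o(\tau)$, and Eq. (A4) gives $\rho\asymp\tau$. If $\mu$ were bounded, Eq. (A3) would give $\sum_{u<t}\langle\Delta\mu\rangle\gtrsim\rho\to\infty$, contradicting Eq. (2). ∎

### C. An almost conserved quantity

Define
$$\ell_i=4z_i-3z_{i+1}-z_{i-1},\qquad H=\sum_i\varepsilon_i\ell_i.$$
The coefficients of $\ell_i$ sum to zero, so each $z_k$ in it may be replaced by $\ln p_k$. Hence
$$D\le\ell_i-5\ln p_i\le3D.\tag{A5}$$
Since $\sum_ip_i|\ln p_i|\le\ln3$, this gives
$$Q(D-6)\le H\le3QD,\qquad\|\nabla H\|_1\le\sum_i\varepsilon_i|\ell_i|+8Q\le H+19Q.\tag{A6}$$

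We have $\partial_j\ell_j=0$ and $\partial_j\ell_{j\pm1}=\pm52$. Therefore
$$\partial_jH=\varepsilon_{j+1}(4\ell_{j+1}+52)-\varepsilon_{j-1}(12\ell_{j-1}+52)=O\big(QD(1-p_j)\big).\tag{A7}$$
The identity $4\ell_{j+1}-12\ell_j=52(z_{j+1}-z_j)$ now removes the factor $D$ from the mean motion:
$$\sum_j\varepsilon_j\partial_jH=52\sum_j\varepsilon_j\varepsilon_{j+1}(z_{j+1}-z_j)=O\big(Q^2\omega^{1/4}\big).\tag{A8}$$
The last step uses $y\ln(1/y)\lesssim y^{1/4}$ with $y=p_jp_{j+1}$.

### D. Deterministic learning

Let $Y=H+C_0$. Since $Q$ is bounded, Eq. (A6) lets us choose $C_0$ so that
$$Y\ge\max\{1,\ QD,\ \|\nabla Y\|_1\}$$
on all segments from $z$ to $z+\zeta$ and from $z+\zeta$ to $z+\zeta+\xi$. The displacement $\xi$ then multiplies $Y$ by at most $e^{|\xi|}$.

Neither $\zeta_i$ nor the change of $\ell_i$ under $\zeta$ involves $\Delta n_i$. Both are therefore $O(hQ(1-p_i))$, and the second-order remainder in $H(z+\zeta)-H(z)$ is $O(hQ^3\omega D)$. By Eqs. (A1) and (A7), replacing $\Delta n_j$ by $\beta h\varepsilon_j$ in the first-order term causes an error of the same size. Eq. (A8) then gives
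$$Y(t+1)\le e^{|\xi|}\Big[(1+ChQ^2\omega)\,Y(t)+C\Delta\tau\Big].$$
By Eqs. (A1), (A2) and Lemma 5,
$$QD\le Y\lesssim e^{8\mu}(1+\tau)\lesssim(1+\tau)^{49}.\tag{A9}$$

Next let $J=\sum_i\varepsilon_i(z_i-z_{i+1})$. Both $J$ and its gradient are $O(QD)$. Under $\zeta$, its $i$th term changes by
$$-4\varepsilon_i\Delta n_i+O\big(hQ^2D\,p_i(1-p_i)\big).$$
It follows that $\Delta J\le-\kappa hQ^2+CQD(\Delta\tau+|\xi|)$. Summing and using Eq. (A9), we obtain
$$\sum_{u<t}hQ^2\lesssim(1+\tau)^{50}.$$

On the other hand, Eq. (4) and Lemma 5 give $x_{i,b}\lesssim Q^2(1+\tau)^{-52}$. The increments of $\tau$ are bounded, so the batches with $2^k\le1+\tau<2^{k+1}$ contribute $O(2^{-2k})$ to $\sigma_i$. Hence $\sigma_i\lesssim1$ and $w_{i,d}\gtrsim1$, uniformly in $(h_t)$. Together with $x_{i,0}\ge e^{-V(0)}$, this proves part (b).

### E. Learning at finite batch size

All estimates in this section are for large $t$. Put $\delta=\beta/N$, and let $k_j$ be the number of counted plays of $a$ or $b$ by player $j$ in the current batch. The $k_j$ are conditionally independent binomial variables, and $\zeta=\delta\sum_jk_jv_j$.

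By Eq. (A1), the probability that $k_j=1$ and the other two vanish is $Nh\varepsilon_j(1+O(Q))$. Also $\langle k_j\mathbf 1_{\{k_1+k_2+k_3\ge2\}}\rangle\lesssim\varepsilon_jQ$.

Suppose that $|\partial_jf|\lesssim g_j\le1$ within bounded distance of the current $z$. Then
$$\langle f(z+\zeta)-f(z)\rangle=NhQ\,\mathcal Lf+O\Big(Q^2\sum_jp_jg_j\Big),\tag{A10}$$
and this increment has second moment $O(Q\sum_jp_jg_j)$. Here
$$\begin{aligned}\mathcal Lf&=\sum_jp_j\big[f(z+\delta v_j)-f(z)\big]\\&=\delta\sum_jp_j\partial_jf+\sum_jp_j\int_0^\delta(\delta-s)\,\partial_j^2f(z+sv_j)\,ds.\end{aligned}$$
If $f$ is Lipschitz, the displacements $\xi$ change it by a total of $o(\tau)$, by Eq. (A2) and Lemma 5.

*Step 1: the scores spread.* For $D=3\ln Q-\sum_iz_i$ we have
$$\sum_jp_j\partial_jD=8(1-3\omega)\ge0,\qquad\partial_j^2D=3\sum_{i<k}p_ip_k(v_{j,i}-v_{j,k})^2\ge48\omega.$$
Thus $\mathcal LD\asymp1$. Eqs. (2) and (A10), with $g_j=1$, give
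$$D\asymp\nu\to\infty.\tag{A11}$$

*Step 2: $H$ grows exponentially.* The function $G=\ln\max\{H,Q\}$ is globally Lipschitz by Eq. (A6). By Eq. (A11), eventually $H\asymp QD$ and $G=\ln H$ within bounded distance of $z$. Eqs. (A7) and (A8) give
$$|\partial_jG|\lesssim1-p_j,\qquad\sum_jp_j\partial_jG=O(\omega^{1/4}/D).$$

Put $\pi_i=\varepsilon_i\ell_i/H$. These numbers are bounded and sum to one, though some may be negative. Since $\partial_j\ell_j=0$,
$$\frac{\partial_jH}H=\sum_i\pi_iv_{j,i}+O\Big(\frac{1-p_j}D\Big),\qquad\frac{\partial_j^2H}H=\sum_i\pi_iv_{j,i}^2+O\Big(\frac{1-p_j}D\Big).$$
Therefore
$$\partial_j^2G=\sum_{i<k}\pi_i\pi_k(v_{j,i}-v_{j,k})^2+O\Big(\frac{1-p_j}D\Big).$$

Eq. (A5) implies $\ell_i\ell_k\ge D^2-15D\ln\frac1{p_ip_k}$. For $i\ne k$ this gives $\pi_i\pi_k\ge p_ip_k/9-C\omega^{1/4}/D$. Collecting these bounds, we obtain
$$\mathcal LG\ge\kappa\omega-C\omega^{1/4}/D.$$

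Apply Eq. (A10) with $g_j=1-p_j$. The increment $G(z+\zeta)-G(z)$ has mean at least $\kappa\Delta\rho-o(\Delta\tau)$ and second moment $O(\Delta\rho)$. Since $\rho\asymp\tau\to\infty$, Eq. (2) yields $G\ge\kappa\tau$ eventually. With Eq. (A11), this reads
$$Q\nu\gtrsim e^{\kappa\tau}.\tag{A12}$$

*Step 3: every player uses $b$ infinitely often.* By Eqs. (2) and (A1), $\sum_in_i\asymp\nu$. Boundedness of $w_{i-1,a}$ in Eq. (4) gives $n_i\ge n_{i+1}/3-o(\nu)$. Thus $n_i\asymp\nu$ for each $i$, and so $\sum_{u<t}h\varepsilon_i\asymp\nu$.

Since $Q$ is bounded, Eq. (A12) implies $\rho\le\tau=o(\nu)$. Using $\varepsilon_i(1-p_i)\le Q\omega$, we find
$$\sum_{u<t}h\varepsilon_ip_i\ge\sum_{u<t}h\varepsilon_i-\rho\gtrsim\nu.$$
The series $\sum_{t\ge1}h\varepsilon_ip_i/\nu$ must then diverge, since otherwise Kronecker's lemma would make the left side $o(\nu)$.

Finally, $r_{i-1}=o(\tau)$ by Lemma 5, so Eqs. (4) and (A12) give
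$$x_{i,b}\gtrsim\varepsilon_i^2e^{-52r_{i-1}}=\frac{\varepsilon_ip_i}\nu\;Q\nu\,e^{-o(\tau)}\gtrsim\frac{\varepsilon_ip_i}\nu.$$
Hence $\sum_thx_{i,b}=\infty$, and Eq. (2) gives $\sigma_i\to\infty$ for every $i$. All weights $w_{i,d}$ therefore tend to zero. Since $Q\to0$ as well, $x_{i,0}\to1$. Together with Lemma 5 this proves part (c). ∎
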